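\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{Global stability of real-time route recommendations\\ on multi-cell routes with ordered travel-time slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navigation apps feed the state of a road network back into the choices of its users. Toso, Frasca and Kibangou proved that this feedback has a globally asymptotically stable equilibrium on two single-cell routes with supply and demand constraints. We prove global asymptotic stability for parallel routes made of any number of cells, with bottlenecks, exit capacities and spillback, where the dynamics need not be monotone. We assume strictly monotone routing ratios, nondegenerate capacities and \emph{ordered slopes}: an extra vehicle adds no more to the travel time of a route in a downstream cell than in an upstream one. For two routes nothing else is required. For any number of routes, the result holds if travel times are additive and the routing ratios are the gradient of a potential, as logit ratios are. No bound on compliance or penetration rate is needed. We show that neither the ordering nor the potential can be dropped. Under a further slope condition at the junctions, the second case extends to acyclic networks with one destination: every solution converges unless unsatisfied demand accumulates without bound on a road that does not end at the destination.
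\end{abstract}

\noindent\textbf{\textit{Keywords---}} Dynamical network flows, Cell transmission model, Navigation apps, Global stability.

\section{Introduction}

A driver who follows a navigation app reacts to the traffic created by earlier drivers, and changes the advice given to later ones. Whether this loop settles down is a basic question about route recommendations. If it does, their effects can be judged at an equilibrium. If it does not, an equilibrium analysis may say little about the actual traffic.

Toso, Frasca and Kibangou \cite{TFK} studied this question in a model that limits both the inflow and the outflow of each route. Their main theorem \cite[Theorem~1]{TFK} gives a globally asymptotically stable equilibrium for two routes, under strictly monotone routing and two upper bounds on the demand. Each of their routes is a single cell with a free exit. The system is therefore monotone, and congestion inside a route always disappears. They propose routes with several cells, limited capacity at the destination and richer topologies as open extensions, noting that monotonicity and contraction arguments are then unavailable.

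Routes with several cells raise two new difficulties. Queues can form and spill back to the origin. Moreover, vehicles need time to cross a route, and delays can destabilize route recommendations \cite{delay}. This paper gives conditions under which global stability survives both effects, however strongly drivers react to the app.

\subsubsection*{Contribution}

Our positive results assume strictly monotone routing ratios and a generic condition on the capacities. For routes with several cells, we also assume that the derivative of the travel time with respect to the content of a cell is positive and does not increase in the direction of travel. This holds, for instance, for any function of the mean density of the route with positive derivative.

First, Theorem~\ref{main} proves global asymptotic stability for parallel routes with arbitrarily many cells. It covers two routes with general routing ratios, and any number of routes with additive travel times and ratios that derive from a potential. The equilibrium may contain queues and may transfer only part of the demand. The theorem contains \cite[Theorem~1]{TFK}.

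Second, Theorem~\ref{net} treats acyclic networks with one destination, in which drivers reconsider their route at every junction using information about the entire downstream network. It requires additive travel times, potentials and a slope condition at the junctions. It gives convergence whenever the accumulated unsatisfied demand stays bounded on the roads that do not end at the destination, and global asymptotic stability when those roads have enough capacity.

Third, we show that the two structural hypotheses of Theorem~\ref{main} are exact within natural classes. A list of slopes guarantees stability under logit routing if and only if it is nonincreasing (Proposition~\ref{slopes}). A strictly monotone rule that depends only on travel time differences guarantees stability for all travel times affine in the mean density if and only if it has a potential (Proposition~\ref{potential}).

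\subsubsection*{Related works}

Besides \cite{TFK}, the closest works are \cite{static} and \cite{Garjani}. The first describes the steady states and Wardrop equilibria of parallel routes with several cells in a static game. Our Lemma~\ref{steady} is a slight extension of its Proposition~1. The second treats any number of parallel paths, with one density per path and a logit rule with a first-order lag. It proves stability in the free-flow region under an upper bound on the product of compliance, demand and slope of the announced signal. That model allows lags and nonmonotone signals, which ours does not, whereas we allow spillback and need no such bound.

Stability of flow networks is known for monotone distributed routing \cite{CLS,LCRS}, and has been studied for fixed turning ratios with supply and demand constraints \cite{CA}. Routing based on global information is treated in \cite{multiscale} under a separation of time scales, and \cite{BP} shows that replicator routing can cause oscillations. Information based on the number of vehicles near the entrance of a route performed well in the simulations of \cite{Dong}, which is consistent with our slope condition.

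Our Lyapunov function adapts the dual objective of Markovian traffic equilibrium \cite{BC} by letting each integrand depend on the downstream supply. Pairing a flow with the time derivative of a cost is the idea behind Angeli's counterclockwise systems \cite{Angeli}. What makes these ideas work under spillback is Lemma~\ref{region}, which constrains the motion of queues on the global attractor.

\subsubsection*{Paper organization}

Section~\ref{model} presents the model and Section~\ref{stab} the stability results. Section~\ref{sharp} examines the necessity of the hypotheses, and Section~\ref{concl} concludes. The two theorems are proved in the appendices.

\section{Model description}\label{model}

A constant demand $\Phi>0$ travels from an origin to a destination over $n\ge2$ parallel routes. Route $l$ is a chain of cells $k=1,\dots,m_l$. We omit the index $l$ when discussing a single route. The state $x_k\in[0,B_k]$ is the number of vehicles in cell $k$, that is, its density times its length. We write $x_l$ for the state vector of route $l$ when several routes are involved, and $\Omega=\prod_{l,k}[0,B_{l,k}]$ for the state space.

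Cell $k$ has a capacity $F_k>0$, a critical content $C_k\in(0,B_k)$, and Lipschitz demand and supply functions $d_k$ and $s_k$. The demand increases strictly from $0$ to $F_k$ on $[0,C_k]$ and equals $F_k$ on $[C_k,B_k]$. The supply equals $F_k$ on $[0,C_k]$ and decreases strictly to $0$ on $[C_k,B_k]$. The exit of the route has a constant supply $s_{m+1}\equiv F_{m+1}>0$. As in the cell transmission model \cite{Daganzo}, a route toward which a flow $w\geq0$ is directed obeys
\begin{equation}\label{ctm}
\dot x_k=f_{k-1}-f_k,\qquad f_0=\min\{w,s_1\},\qquad f_k=\min\{d_k,s_{k+1}\},\qquad k=1,\dots,m,
\end{equation}
where $d_k$ and $s_k$ are evaluated at $x_k$. The routes are coupled through
\begin{equation}\label{loop}
w_l=\Phi R_l\big(\tau_1(x_1),\dots,\tau_n(x_n)\big),\qquad l=1,\dots,n.
\end{equation}
The model of \cite{TFK} is obtained with $n=2$, $m_1=m_2=1$ and $F_{l,2}\ge F_{l,1}$.

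\subsection{Routing ratios and travel times}

The routing ratios form a $C^1$ map $R:\R_{>0}^n\to[0,1]^n$ with $\sum_lR_l=1$. We use the monotonicity condition of \cite{TFK}, which goes back to \cite{robust}.

\begin{assum}[Strict monotonicity]\label{mono}
$\partial R_l/\partial\tau_j>0$ whenever $l\ne j$.
\end{assum}

\begin{defi}[Potential]
A function $\psi$ is a \emph{potential} for $R$ if $R=\nabla\psi$.
\end{defi}

The main example is logit routing, with penetration rate $\alpha\in(0,1]$, compliance $1/\eta>0$ and a positive probability vector $r^0$ of fixed preferences:
\begin{equation}\label{logit}
R_l(\tau)=(1-\alpha)r^0_l+\alpha\frac{r_l^0e^{-\tau_l/\eta}}{\sum_jr_j^0e^{-\tau_j/\eta}}.
\end{equation}
It satisfies Assumption~\ref{mono} and has the potential $(1-\alpha)\sum_jr_j^0\tau_j-\alpha\eta\log\sum_jr_j^0e^{-\tau_j/\eta}$. Mixtures of logit populations inherit both properties.

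The travel time $\tau$ of a route is a positive $C^1$ function of its state, strictly increasing in each variable. Its \emph{slopes} are $a_k=\partial\tau/\partial x_k$. It is \emph{additive} if it is a sum of functions of the individual cells, so that $a_k$ depends only on $x_k$.

\begin{assum}[Ordered slopes]\label{order}
On every route and in every state, $a_1\ge a_2\ge\dots\ge a_m>0$.
\end{assum}

The affine function of the mean density
\begin{equation}\label{affine}
\tau_l=b_l+A_l\sum_kx_{l,k},\qquad A_l,b_l>0,
\end{equation}
extends the travel time of \cite[Section~4]{TFK}. It is additive and has ordered slopes. For any travel time, setting $a_{m+1}=0$ and summing by parts gives
\begin{equation}\label{abel}
\dot\tau=\sum_{k=1}^m(a_k-a_{k+1})(f_0-f_k).
\end{equation}

\subsection{Unsatisfied demand and bottlenecks}

The demand for a route is \emph{satisfied} if $f_0=w$. As in \cite{TFK}, the excess is collected in a buffer, $\dot q=w-f_0$, which does not act on the cells.

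The capacity of the route is $F^*=\min\{F_1,\dots,F_{m+1}\}$. An index $k\le m+1$ is a \emph{bottleneck} if $F_k=F^*$. For $0\le c\le F^*$, let $\xi_k(c)$ be the point of $[0,C_k]$ at which $d_k=c$. Thus $\xi(c)$ is the free-flow state carrying the flow $c$.

\begin{assum}[Nondegenerate capacities]\label{nondeg}
The bottlenecks of each route are consecutive indices, and $\Phi\ne\sum_lF_l^*$.
\end{assum}

The first condition holds for generic capacities and also for uniform roads. The assumption is used only to obtain uniqueness of the equilibrium. Without it, a queue might be divided in many ways between two separate bottlenecks, or all queues might be lengthened together.

\section{Equilibria and stability analysis}\label{stab}

The vector field is Lipschitz, and $\Omega$ is positively invariant because $d_k(0)=s_k(B_k)=0$. Denote the flow by $\varphi_t$. A solution is \emph{complete} if it is defined and stays in the state space for all $t\in\R$. A set is \emph{invariant} if it is a union of orbits of complete solutions.

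We use some standard facts \cite{Hale}. Forward limit sets, and backward limit sets of complete solutions, are nonempty, compact and invariant. So is the global attractor $\A=\bigcap_{t\ge0}\varphi_t(\Omega)$, and every neighborhood of $\A$ contains $\varphi_t(\Omega)$ for all large $t$. By continuous dependence on initial data, if $\A$ is a single point, then that point is a globally asymptotically stable equilibrium.

The analysis in \cite{TFK} starts from the attractivity of the free-flow region. With bottlenecks that region need not be attractive, and we replace it by
\[
P=\{x\in\Omega:\ f_{l,j}\le s_{l,k}\ \text{ for all } l \text{ and all } 1\le k\le j\le m_l\}.
\]
For single cells with free exits, $P$ is exactly the free-flow region. The next lemma shows in particular that $\A\subseteq P$.

\begin{lem}[Complete solutions]\label{region}
Let $w:\R\to[0,\infty)$ be continuous and let $x$ be a complete solution of \eqref{ctm}.
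\begin{itemize}
\item[(i)] At all times, $f_j\le s_k$ for $1\le k\le j\le m$, and $s_k\ge F^*$ for $1\le k\le m+1$.
\item[(ii)] At all times, $f_k\le\sup_t w(t)$ for $0\le k\le m$, and $f_m\le F^*$.
\item[(iii)] Suppose that $w\ge c$ at all times, with $0\le c\le F^*$. Then $x\ge\xi(c)$ and $f_0,\dots,f_m\ge c$ at all times. If moreover $c<F^*$ and $f_m(t_0)=c$, then $x(t)=\xi(c)$ and $w(t)=c$ for all $t\le t_0$.
\end{itemize}
\end{lem}

\begin{proof}
We prove two statements by downward induction on $k=m,\dots,1$:
\begin{itemize}
\item[(M$_k$)] $f_k$ is nonincreasing on every time interval on which $x_k$ is nonincreasing;
\item[(S$_k$)] $f_k\le s_k$ at all times, and $\sup f_k\le\sup f_{k-1}$.
\end{itemize}
Statement (M$_m$) holds because $s_{m+1}$ is constant.

Assume (M$_k$). Let $g(t)$ be either $s_k(x_k(t))$ or the constant $\sup f_{k-1}$. In both cases $f_{k-1}\le g$. Suppose that $\delta=f_k(t_0)-g(t_0)>0$, and let $(t_1,t_0]$ be the largest interval ending at $t_0$ on which $f_k>g$. There $\dot x_k\le g-f_k<0$, so $f_k$ is nonincreasing and $g$ is nondecreasing. Hence $f_k-g\ge\delta$ on the interval, which forces $t_1=-\infty$. Then $\dot x_k\le-\delta$ on $(-\infty,t_0]$, although $x_k$ is bounded. This proves (S$_k$).

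Assume (S$_{k+1}$). Suppose that $x_k$ is nonincreasing on $[t,t']$ and that $f_k(t)<f_k(t')$. Let $t''$ be the first time after $t$ at which $f_k=f_k(t')$. On $[t,t'')$ we have
\[
f_k<f_k(t')\le d_k(x_k(t'))\le d_k,
\]
so $f_k=s_{k+1}\ge f_{k+1}$. Thus $x_{k+1}$ is nondecreasing there, and $f_k=s_{k+1}$ is nonincreasing. This contradicts $f_k(t)<f_k(t'')$ and proves (M$_k$).

The induction is complete. Since $f_0\le w$, $f_k\le F_k$ and $f_m\le F_{m+1}$, we obtain (ii), and also $f_j\le F_k$ for $j\ge k$.

We prove (i) by another downward induction, starting from $s_{m+1}\geq F^*$. If $x_k\le C_k$, then $s_k=F_k$ and both claims hold. If $x_k>C_k$, then $f_k\le s_k<F_k=d_k$. Hence $s_k\ge f_k=s_{k+1}$, and both claims follow from those for $k+1$.

For (iii), part (i) gives $f_0\ge c$. If $f_{k-1}\ge c$ at all times, then
\begin{equation}\label{lower}
\dot x_k\ge c-d_k(x_k).
\end{equation}
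If $x_k(t')<\xi_k(c)$ for some $t'$, then \eqref{lower} gives $x_k\le x_k(t')$ and $\dot x_k\ge c-d_k(x_k(t'))>0$ throughout $(-\infty,t']$, which is impossible. So $x_k\ge\xi_k(c)$, and $f_k\ge c$ by (i). This proves the first claim of (iii).

Finally, let $c<F^*$ and $f_k(t_0)=c$ for some $k\ge1$. Since $s_{k+1}>c$, the nonnegative function $z=x_k-\xi_k(c)$ vanishes at $t_0$. By \eqref{lower}, $\dot z\ge-Lz$, where $L$ is a Lipschitz constant of $d_k$. Thus $e^{Lt}z$ is nondecreasing, so $z=0$ and $f_{k-1}=f_k=c$ on $(-\infty,t_0]$. Apply this for $k=m,\dots,1$. At the end, $f_0=c<s_1$ gives $w=c$.
\end{proof}

\begin{rem}[Traffic interpretation of region $P$]
In the long run, no cell releases more vehicles than it is able to admit. If a route in such a state rejects demand, then $f_0=s_1\ge f_k$ for all $k$. With ordered slopes, \eqref{abel} then shows that its travel time cannot be falling.
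\end{rem}

\begin{prop}[Uniqueness]\label{unique}
Under Assumptions~\ref{mono} and~\ref{nondeg}, system \eqref{ctm}--\eqref{loop} has at most one equilibrium.
\end{prop}
\begin{proof}
See Appendix~\ref{appunique}.
\end{proof}

On a route in free flow with satisfied demand, vehicles in the first cell increase the inflow of the second. Vehicles in the second cell reduce the inflow of the first, through the app. Because of this negative loop, the monotonicity argument of \cite{TFK} does not apply to routes with several cells. Its conclusion nevertheless extends.

\begin{thm}[Global asymptotic stability]\label{main}
Let Assumptions~\ref{mono} and~\ref{nondeg} hold. System \eqref{ctm}--\eqref{loop} has a globally asymptotically stable equilibrium $\overline x\in P$ in each of the following cases:
\begin{itemize}
\item[(a)] $n=2$ and Assumption~\ref{order} holds;
\item[(b)] $n$ is arbitrary, Assumption~\ref{order} holds, the travel times are additive and $R$ has a potential;
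\item[(c)] $n$ is arbitrary and each route consists of one cell.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{appmain}.
\end{proof}

Case (c) already contains \cite[Theorem~1]{TFK}. It removes the hypothesis $\Phi<v_lB_l$ made there and allows exit capacities, but it follows from Proposition~\ref{unique} by a standard argument. The substance of the theorem lies in (a) and (b). For example, under Assumption~\ref{nondeg}, logit routing with travel times \eqref{affine} is globally stable for all $\alpha$, $\eta$, $n$ and $m_1,\dots,m_n$.

The theorem also determines the growth of the buffers. By Lemma~\ref{steady} below, from every initial state,
\[
\lim_{t\to\infty}\dot q_l(t)=\max\{\Phi R_l(\tau(\overline x))-F_l^*,\,0\}.
\]
Thus partial demand transfer, in the sense of \cite{TFK}, can still be read from the equilibrium.

\subsection{Beyond parallel networks}\label{general}

Consider a finite acyclic directed multigraph in which the destination $\mathrm D$ is the only node without outgoing arcs. We call the other nodes \emph{junctions} and the arcs \emph{roads}. Road $e$ goes from $e^-$ to $e^+$, obeys \eqref{ctm} and has a travel time $\tau_e$. It is \emph{terminal} if $e^+=\mathrm D$, and \emph{inner} otherwise. Each road has its own buffer, so queues spill back within roads but not across junctions.

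Junction $v$ receives an exogenous demand $\Phi_v\ge0$, which is positive if no road enters $v$. It has a $C^2$ potential $\psi_v:\R^{\Out(v)}\to\R$, whose gradient is a probability vector satisfying Assumption~\ref{mono}. Starting from $V_{\mathrm D}=0$, the current costs to the destination are defined by
\[
\theta_e=\tau_e+V_{e^+},\qquad V_v=\psi_v\big((\theta_e)_{e\in\Out(v)}\big).
\]
Equation \eqref{loop} is replaced by
\begin{equation}\label{netloop}
w_e=\lambda_v\frac{\partial\psi_v}{\partial\theta_e}\quad(e\in\Out(v)),\qquad \lambda_v=\Phi_v+\sum_{g\in\In(v)}f_{g,m_g}.
\end{equation}
This is the Markovian route choice of \cite{BC}, evaluated at the current travel times. A parallel network has one junction and no inner roads.

\begin{assum}[Slopes at junctions]\label{junction}
For every junction $v$, every $e\in\Out(v)$ and every state,
\[
\frac1{a_{e,1}}\ge\sum_{g\in\In(v)}\frac1{a_{g,m_g}}.
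\]
\end{assum}

When a single road enters $v$, this says that the slopes remain ordered across $v$.

\begin{assum}[Nondegenerate cuts]\label{cuts}
The bottlenecks of each road are consecutive. For every nonempty set $U$ of junctions,
\[
\sum_{v\in U}\Phi_v+\sum_{e\text{ entering }U}F_e^*\ \ne\sum_{e\text{ leaving }U}F_e^*.
\]
\end{assum}

\begin{thm}[Acyclic networks]\label{net}
Consider system \eqref{ctm}, \eqref{netloop} with additive travel times, under Assumptions~\ref{order}, \ref{junction} and~\ref{cuts}.
\begin{itemize}
\item[(a)] There is at most one equilibrium at which the demand for every inner road is satisfied. Every solution along which the buffers of the inner roads stay bounded converges to such an equilibrium.
\item[(b)] Define recursively $\overline\lambda_v=\Phi_v+\sum_{g\in\In(v)}\overline\lambda_{g^-}$. If $F_e^*\ge\overline\lambda_{e^-}$ for every inner road $e$, then the system has a globally asymptotically stable equilibrium.
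\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{appnet}.
\end{proof}

\section{Necessity of the structural hypotheses}\label{sharp}

Both propositions in this section concern parallel networks. Their counterexamples use $\Phi=1$, exit capacities equal to $2$, and identical cells with $d(x)=\min\{x,2\}$ and $s(x)=\min\{2,4-x\}$ on $[0,4]$. Assumption~\ref{nondeg} then holds, so there is at most one equilibrium. Near it, the system reads
\begin{equation}\label{chain}
\dot x_{l,1}=R_l(\tau)-x_{l,1},\qquad \dot x_{l,k}=x_{l,k-1}-x_{l,k}\quad(k\ge2).
\end{equation}
We prove instability by finding an eigenvalue of the linearization with positive real part.

\subsection{Ordering of the slopes}

\begin{prop}[Stabilizing slope profiles]\label{slopes}
Fix $A_1,\dots,A_\nu>0$. Consider the networks that satisfy Assumption~\ref{nondeg}, use logit ratios, and have routes made of $\nu$ consecutive nonempty blocks of cells, with affine travel times of slope $A_i$ on block $i$. All these networks have a globally asymptotically stable equilibrium if and only if $A_1\ge\dots\ge A_\nu$. If the ordering fails, there are two identical routes whose equilibrium is unstable for all sufficiently large $\alpha/\eta$.
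\end{prop}

\begin{proof}
Sufficiency follows from Theorem~\ref{main}(b). Suppose that $A_j<A_{j+1}$. Take two identical routes with $N$ cells in each of the blocks $j$ and $j+1$, and one cell in every other block. With $r^0=(1/2,1/2)$, the equilibrium is $x_{l,k}=1/2$. In the linearization, the differences $z_k=x_{1,k}-x_{2,k}$ satisfy
\[
\dot z_1=-z_1-\gamma\sum_ka_kz_k,\qquad \dot z_k=z_{k-1}-z_k\quad(k\geq2),\qquad \gamma=\frac{\alpha}{2\eta}.
\]
Put $G(\mu)=\sum_ka_k(1+\mu)^{-k}$. If $G(\mu)=-1/\gamma$, then $\mu$ is an eigenvalue, with eigenvector $z_k=(1+\mu)^{-k}$. As $N\to\infty$, locally uniformly on $\operatorname{Re}\mu>0$,
\[
\frac1NG\Big(\frac\mu N\Big)\longrightarrow A_j\int_0^1e^{-\mu t}dt+A_{j+1}\int_1^2e^{-\mu t}dt=\frac{1-e^{-\mu}}{\mu}\big(A_j+A_{j+1}e^{-\mu}\big).
\]
The limit vanishes at $\log(A_{j+1}/A_j)+\mathrm i\pi$. By Hurwitz's theorem, $G$ has a zero in the open right half-plane for some large $N$. By the open mapping theorem, it takes the value $-1/\gamma$ there for all large $\gamma$.
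\end{proof}

For $\nu=2$, the function $G$ has the factor $A_1+A_2(1+\mu)^{-N}$. So it suffices that $N\ge3$ and $A_2/A_1>\sec^N(\pi/N)$, a form of the classical secant condition for cyclic feedback. Two blocks of eight cells with $A_2=2A_1$ are an example.

\subsection{Existence of a potential}

\begin{prop}[Stabilizing routing rules]\label{potential}
Let $R$ satisfy Assumption~\ref{mono} and $R(\tau+c\one)=R(\tau)$ for all $c\ge0$. Consider the networks that satisfy Assumption~\ref{nondeg} and have ratios $R$ and travel times \eqref{affine}. All these networks have a globally asymptotically stable equilibrium if and only if $R$ has a potential.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem~\ref{main}(b). If $R$ has no potential, then $K=-\partial R/\partial\tau$ is nonsymmetric at some point $\tau^*$. This matrix has negative off-diagonal entries and zero row and column sums. In particular $n\ge3$.

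\emph{Step 1: reduction to three indices.} Each proper principal submatrix of $K$ is strictly diagonally dominant, with positive diagonal and negative off-diagonal entries. It therefore has a nonnegative inverse. Delete the last row and column of $K$. The remaining matrix is nonsymmetric, because of the zero sums. So its inverse has a nonsymmetric principal $2\times2$ block, say on the indices $1,2$. Let $T=\{1,2,n\}$, let $U$ be its complement, and put
\[
\widehat K=K_{TT}-K_{TU}K_{UU}^{-1}K_{UT},
\]
with $\widehat K=K$ if $n=3$. This matrix has negative off-diagonal entries and zero row and column sums. It is nonsymmetric, since its leading $2\times2$ block is the inverse of the block just chosen.

\emph{Step 2: a nonreal eigenvalue.} Write $\widehat K=S+J$, with $S$ symmetric and $J\ne0$ skew-symmetric. Both have zero row and column sums. The three equations $S_{ij}=-p_ip_j$, $i<j$, have a positive solution $p$. With $\Delta=\operatorname{diag}(p)$ and $\sigma=\sum_ip_i$, we get
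\[
S\Delta^{-1}=\sigma I-p\one^T.
\]
The matrix $J\Delta^{-1}$ is similar to a nonzero real skew-symmetric matrix, so it has an eigenvalue $-\mathrm i\beta$ with $\beta>0$. Its eigenvector lies in the range of $J$, and is thus annihilated by $\one^T$. Hence $\sigma-\mathrm i\beta$ is an eigenvalue of $\widehat K\Delta^{-1}$.

Let $\Delta_\varepsilon$ be the diagonal matrix with entries $p$ on $T$ and $\varepsilon$ on $U$. Then
\[
\det(K-\kappa\Delta_0)=\det K_{UU}\,\det(\widehat K-\kappa\Delta).
\]
By Hurwitz's theorem, for a small $\varepsilon>0$ the positive diagonal matrix $D=\Delta_\varepsilon^{-1}$ satisfies $KDy=\kappa y$ for some $y\ne0$ and some $\kappa$ with $\arg\kappa\in(-\pi,0)$.

\emph{Step 3: the number of cells.} Let $G_N(\mu)=\sum_{k=1}^N(1+\mu)^{-k}$. Near any compact part of the segment $\{\mathrm i\omega:0<\omega<2\pi\}$, the functions $h_N(\mu)=-N/G_N(\mu/N)$ converge uniformly to $h(\mu)=-\mu/(1-e^{-\mu})$. On this segment,
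\[
h(\mathrm i\omega)=\frac{\omega}{2\sin(\omega/2)}\,e^{\mathrm i(\omega/2-\pi)}.
\]
Choose $\omega_1,\omega_2\in(0,2\pi)$ with $\omega_1/2-\pi<\arg\kappa<\omega_2/2-\pi$. For small $\delta>0$ and large $N$, the curve $h_N(\delta+\mathrm i\omega)$, $\omega_1\le\omega\le\omega_2$, stays in the open lower half-plane and crosses the ray through $\kappa$. Thus there are $\rho>0$ and $\mu$ with $\operatorname{Re}\mu>0$ such that $\rho\kappa G_N(\mu)=-1$.

\emph{Step 4: the network.} Give each route $N$ cells. In \eqref{affine}, take $A_l=\rho D_{ll}$ and $b_l=\tau_l^*+c-NA_lR_l(\tau^*)$, with $c\geq 0$ so large that every $b_l$ is positive. Then $x_{l,k}=R_l(\tau^*)$ is the equilibrium. Substitution shows that $z_{l,k}=y_l(1+\mu)^{-k}$ is an eigenvector of the linearization of \eqref{chain}, with eigenvalue $\mu$.
\end{proof}

\section{Conclusion}\label{concl}

For strictly monotone routing and nondegenerate capacities, the global stability found in \cite{TFK} persists on routes with many cells, queues and spillback when the slopes are ordered. With three or more such routes, we also used additive travel times and a potential. Violating the ordering, or dropping the potential, can cause instability even in free flow.

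Several cases remain open. Identical strictly convex cell travel times do not have ordered slopes in every state, so they are not covered on routes with several cells. Nonlinear functions of the mean density of such routes are covered only when $n=2$. We also have not treated buffers that release their vehicles, an exit capacity shared between routes, or spillback across junctions.

\appendix

\section{Proof of Theorem~\ref{main}}\label{appmain}

We first prove uniqueness, and then show in each case that $\A$ is a single point. This point lies in $P$ by Lemma~\ref{region}.

\subsection{Uniqueness of equilibrium}\label{appunique}

A pair $(x,w)$ is \emph{steady} if it makes the right-hand side of \eqref{ctm} vanish. For piecewise linear cells and a single bottleneck, the steady pairs are described in \cite[Proposition~1]{static}.

\begin{lem}[Steady states of a route]\label{steady}
Suppose that the bottlenecks of the route are consecutive. At a steady pair, all flows equal $\min\{w,F^*\}$. If $(x,w)$ and $(x',w')$ are steady, then $x$ and $x'$ are comparable componentwise. If $x\le x'$ and $x\ne x'$, then either $w<w'$ or $w=w'=F^*$.
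\end{lem}

\begin{proof}
The flows have a common value $c\le F^*$. Suppose that $c<F^*$. If $s_{k+1}>c$, then $d_k=c$, so $x_k=\xi_k(c)$ and $s_k=F_k>c$. Starting from $k=m$, we find $x=\xi(c)$ and $w=c$.

Suppose that $c=F^*$, so that $w\ge F^*$. Write $\xi_k=\xi_k(F^*)$, and let $\zeta_k$ be the point of $[C_k,B_k]$ at which $s_k=F^*$. Then $\xi_k\le x_k\le\zeta_k$, and $\xi_k=\zeta_k$ exactly when $k$ is a bottleneck. If $x_k>\xi_k$, then $d_k>F^*$, and so $s_{k+1}=F^*$. In that case either $k+1$ is a bottleneck, or $k<m$ and $x_{k+1}=\zeta_{k+1}>\xi_{k+1}$. Repeating this step, we must reach a bottleneck after $k$. Since the bottlenecks are consecutive, $k$ precedes the first one, $k^*$. Therefore $x=\xi(F^*)$ or, for some $i<k^*$,
\[
x=(\xi_1,\dots,\xi_{i-1},x_i,\zeta_{i+1},\dots,\zeta_{k^*-1},\xi_{k^*},\dots,\xi_m).
\]
These states are totally ordered and lie above every $\xi(c')$ with $c'<F^*$. If $w>F^*$, then $s_1=F^*$, and the same propagation shows that $x$ is the largest of them. All claims follow.
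\end{proof}

\begin{proof}[Proof of Proposition~\ref{unique}]
Let $x\ne x'$ be equilibria. By Lemma~\ref{steady}, after exchanging them if necessary, the set $S=\{l:x_l\le x_l',\ x_l\ne x_l'\}$ is nonempty. We have $\tau_l<\tau_l'$ and $w_l\le w_l'$ for $l\in S$, and $\tau_l\ge\tau_l'$ for $l\notin S$.

Suppose that some route is not in $S$. By Assumption~\ref{mono}, the function $\sum_{l\in S}R_l=1-\sum_{l\notin S}R_l$ is strictly decreasing in $\tau_j$ for $j\in S$ and increasing in $\tau_j$ for $j\notin S$. Hence $\sum_{l\in S}w_l'<\sum_{l\in S}w_l$, a contradiction.

If all routes are in $S$, then $\sum_lw_l=\sum_lw_l'$ forces $w=w'$. Lemma~\ref{steady} gives $w_l=F_l^*$ for every $l$, contrary to Assumption~\ref{nondeg}.
\end{proof}

\subsection{Two routes}

Let $\Lambda$ be any nonempty compact invariant set, and put $c_l=\min_\Lambda w_l$. Call route $l$ \emph{light} on $\Lambda$ if $c_l<F_l^*$, and \emph{heavy} otherwise.

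\emph{Step 1: if route $l$ is light, then $\Lambda$ contains an equilibrium with $w_l=c_l$ and $x_l=\xi(c_l)$.} Say $l=2$, and take a complete solution in $\Lambda$ with $w_2(0)=c_2$. Whenever $w_2=c_2$, the flow $w_1=\Phi-w_2$ is at its maximum. At these times Lemma~\ref{region} gives, for all $k$,
\begin{equation}\label{extreme}
f_{1,k}\le\min\{w_1,s_{1,1}\}=f_{1,0},\qquad f_{2,k}\ge c_2=f_{2,0}.
\end{equation}
By \eqref{abel}, $\dot\tau_1(0)\ge0\ge\dot\tau_2(0)$. Since $w_2$ is differentiable in time and minimal at $0$,
\[
0=\frac{\dot w_2(0)}{\Phi}=\frac{\partial R_2}{\partial\tau_1}\dot\tau_1(0)-\frac{\partial R_1}{\partial\tau_2}\dot\tau_2(0).
\]
Assumption~\ref{mono} yields $\dot\tau_2(0)=0$. All terms in \eqref{abel} for route 2 are nonpositive, and $a_{2,m_2}>0$, so $f_{2,m_2}(0)=c_2$.

By Lemma~\ref{region}(iii), $x_2=\xi(c_2)$ and $w_2=c_2$ for all $t\le0$. Thus \eqref{extreme} holds for all $t\le0$, and every sum $x_{1,1}+\dots+x_{1,k}$ is nondecreasing on $(-\infty,0]$. The solution therefore converges as $t\to-\infty$, and its limit is the required equilibrium.

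\emph{Step 2: heavy routes.} If route $l$ is heavy, Lemma~\ref{region}(ii) and (iii) give $f_{l,k}\ge F_l^*\ge f_{l,m_l}$ on $\Lambda$ for $0\le k\le m_l$. Every sum $x_{l,k+1}+\dots+x_{l,m_l}$ is then nondecreasing along complete solutions in $\Lambda$. So $x_l(t)$ has limits as $t\to\pm\infty$, and is constant if they coincide. If both routes are heavy, the whole solution converges, and $\Lambda$ contains an equilibrium.

With Step~1 and Proposition~\ref{unique}, this shows that a unique equilibrium $\overline x$ exists and belongs to every nonempty compact invariant set. In particular, it belongs to the forward and backward limit sets of every complete solution. For a route that is heavy on $\Lambda$, both limits of $x_l(t)$ must thus equal $\overline x_l$. Hence $x_l\equiv\overline x_l$ on $\Lambda$.

\emph{Step 3: the attractor.} Take $\Lambda=\A$ and let $\overline w=w(\overline x)$. For a heavy route, $x_l\equiv\overline x_l$ on $\A$. For a light route, Step~1 and Lemma~\ref{region}(iii) give $w_l\ge\overline w_l$ and $x_l\ge\overline x_l$ on $\A$.

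If both routes are heavy, we are done. If one is heavy and route $l$ is light, then $x_l\ne\overline x_l$ would imply $\tau_l>\tau_l(\overline x_l)$ and hence $w_l<\overline w_l$, which is impossible. If both are light, then $w_1+w_2=\Phi$ forces $w\equiv\overline w$ on $\A$. Lemma~\ref{region}(ii) and (iii) then give $f_{l,k}\equiv\overline w_l$, so every point of $\A$ is an equilibrium. In all cases $\A=\{\overline x\}$, which proves (a).

\subsection{Routing ratios with a potential}

We work in the setting of Section~\ref{general}, so that the argument also serves for Theorem~\ref{net}. Travel times are additive. For a cell $k$ of a given road, define
\[
E_k=H_k(x_k,s_{k+1}),\qquad H_k(y,\sigma)=\int_0^y\min\{d_k(z),\sigma\}\,a_k(z)\,dz.
\]
Our Lyapunov function is the continuous function
\[
W(x)=\sum_{e,k}E_{e,k}-\sum_v\Phi_vV_v.
\]
Let $Z$ be the closed set of states in which the demand for every inner road is satisfied. For parallel networks, $Z=\Omega$.

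\begin{lem}[Dissipation]\label{diss}
Under Assumptions~\ref{order} and~\ref{junction}, every complete solution contained in $Z$ satisfies
\begin{equation}\label{decay}
W(x(t_2))-W(x(t_1))\le-\frac12\int_{t_1}^{t_2}\sum_{e,k}a_{e,k}\,\dot x_{e,k}^2\,dt,\qquad t_1\le t_2.
\end{equation}
If $Z$ contains at most one equilibrium, then every nonempty compact invariant subset of $Z$ consists of a single equilibrium.
\end{lem}

\begin{proof}
Write $D^+$ for the upper right Dini derivative in time.

\emph{Step 1: one cell.} We claim that
\begin{equation}\label{cell}
D^+E_k\le f_ka_k\dot x_k.
\end{equation}
Let $y(t)=x_k(t)$, and let $\sigma(t)$ be the value of $s_{k+1}$ at time $t$. The increment of $E_k$ from $t$ to $t+h$ is
\[
\big[H_k(y(t+h),\sigma(t+h))-H_k(y(t),\sigma(t+h))\big]+\big[H_k(y(t),\sigma(t+h))-H_k(y(t),\sigma(t))\big].
\]
Since $\partial H_k/\partial y$ is continuous, the first bracket is $hf_ka_k\dot x_k+o(h)$. The second vanishes if $k=m$. It is nonpositive if $\sigma(t)\ge d_k(y(t))$, because $H_k(y(t),\cdot)$ is then maximal at $\sigma(t)$.

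In the remaining case, $f_k=s_{k+1}\ge f_{k+1}$ at time $t$, by Lemma~\ref{region}(i). So $\dot x_{k+1}(t)\ge0$, and $\sigma(t+h)\le\sigma(t)+o(h)$. As $H_k$ is nondecreasing and Lipschitz in $\sigma$, the second bracket is at most $o(h)$. This proves \eqref{cell}.

\emph{Step 2: one road.} On road $e$, put $u_k=\dot V_{e^+}+\sum_{j=k}^ma_j\dot x_j$ for $1\le k\le m+1$. Then $u_1=\dot\theta_e$, $u_{m+1}=\dot V_{e^+}$ and $u_k-u_{k+1}=a_k\dot x_k$. Using $f_{k-1}=f_k+\dot x_k$, we get
\[
f_{k-1}u_k-f_ku_{k+1}=f_ka_k\dot x_k+u_k\dot x_k=f_ka_k\dot x_k+\frac12a_k\dot x_k^2+\frac{u_k^2-u_{k+1}^2}{2a_k}.
\]
Sum over $k$. For $2\le k\le m$, the coefficient of $u_k^2$ is $\frac12(1/a_k-1/a_{k-1})\ge0$. With \eqref{cell}, this gives
\begin{equation}\label{road}
f_0\dot\theta_e-f_m\dot V_{e^+}\ge\sum_k\Big(D^+E_k+\frac12a_k\dot x_k^2\Big)+\frac{\dot\theta_e^2}{2a_1}-\frac{\dot V_{e^+}^2}{2a_m}.
\end{equation}
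The inequality remains true with $w_e$ in place of $f_0$. Indeed, if $w_e>f_0$, then the road is terminal and $f_0=s_1$. Lemma~\ref{region}(i) and \eqref{abel} then give $\dot\theta_e=\dot\tau_e\ge0$.

\emph{Step 3: the network.} By \eqref{netloop} and the chain rule, $\sum_{e\in\Out(v)}w_e\dot\theta_e=\lambda_v\dot V_v$. Since $V_{\mathrm D}=0$,
\[
\sum_e\big(w_e\dot\theta_e-f_{e,m_e}\dot V_{e^+}\big)=\sum_v\Phi_v\dot V_v.
\]
Moreover, $\dot V_v$ is a convex combination of the $\dot\theta_e$ with $e\in\Out(v)$. So $\dot V_v^2\le\dot\theta_e^2$ for at least one such $e$, and Assumption~\ref{junction} gives
\[
\sum_{e\in\Out(v)}\frac{\dot\theta_e^2}{a_{e,1}}\ge\dot V_v^2\sum_{g\in\In(v)}\frac1{a_{g,m_g}}.
\]
Summing \eqref{road} over all roads, with $w_e$ in place of $f_0$, we obtain $D^+W\le-\frac12\sum_{e,k}a_{e,k}\dot x_{e,k}^2$ at all times. Integration gives \eqref{decay}.

\emph{Step 4: invariant sets.} Let $\Lambda\subseteq Z$ be nonempty, compact and invariant. Applying \eqref{decay} forward in time shows that every minimizer of $W$ on $\Lambda$ is an equilibrium. Applying it backward shows the same for every maximizer. If $Z$ has at most one equilibrium, then $W$ is constant on $\Lambda$. Every point of $\Lambda$ is then a minimizer, and so equals that equilibrium.
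\end{proof}

In case (b), Assumption~\ref{junction} holds trivially and $Z=\Omega$. The proof of Lemma~\ref{diss} evaluates the potential only at attained costs, so it applies to a potential defined on $\R^n_{>0}$. Together with Proposition~\ref{unique}, the lemma shows that $\A$ is a single point.

\subsection{Single-cell routes}

In case (c), the Lipschitz function giving $\dot x_l$ is nondecreasing in $x_j$ for $j\ne l$. By Kamke's comparison theorem \cite{Smith}, the flow preserves the componentwise order. Let $B$ be the largest point of $\Omega$. Then $\varphi_t(0)$ is nondecreasing and $\varphi_t(B)$ is nonincreasing in $t$. Both converge to equilibria, which coincide by Proposition~\ref{unique}. Every point of $\A$ lies between $\varphi_t(0)$ and $\varphi_t(B)$ for all $t$, so $\A$ is a single point. \qed

\section{Proof of Theorem~\ref{net}}\label{appnet}

\subsection{Uniqueness of equilibrium}

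Let $x,x'\in Z$ be equilibria, and write $\delta$ for the value at $x'$ minus the value at $x$. All routing ratios are positive. Indeed, each is either identically $1$, or nonnegative and strictly increasing in some real variable. By Lemma~\ref{steady} and induction along the network, $\lambda_v>0$ at every junction.

The Hessian $M$ of $\psi_v$ is symmetric, with positive off-diagonal entries and zero row sums. Hence $z^TMz=-\sum_{i<j}M_{ij}(z_i-z_j)^2$. Taylor's formula gives
\begin{equation}\label{concave}
\lambda_v\,\delta V_v\le\sum_{e\in\Out(v)}w_e\,\delta\theta_e,
\end{equation}
with equality only if $\delta\theta_e=\delta V_v$ for all $e\in\Out(v)$.

At an equilibrium in $Z$, every inner road has $w_e=f_{e,m_e}$. Thus $\sum_ew_e\,\delta V_{e^+}=\sum_v(\lambda_v-\Phi_v)\delta V_v$. Summing \eqref{concave} over $v$, and then exchanging $x$ and $x'$, we obtain
\[
\sum_ew_e'\,\delta\tau_e\le\sum_v\Phi_v\,\delta V_v\le\sum_ew_e\,\delta\tau_e.
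\]
On the other hand, Lemma~\ref{steady} gives $\delta w_e\,\delta\tau_e\ge0$ for each road. All these inequalities, including \eqref{concave}, are therefore equalities. It follows that $\delta\tau_e=\delta V_{e^-}-\delta V_{e^+}$ and, by Lemma~\ref{steady}, that $w_e=F_e^*$ whenever $\delta\tau_e\ne0$.

Let $U$ be the set of junctions with $\delta V_v\ne0$. Every road entering or leaving $U$ has $\delta\tau_e\ne0$, so $w_e=F_e^*$. If $U$ were nonempty, summing the balance
\[
\sum_{e\in\Out(v)}w_e=\Phi_v+\sum_{g\in\In(v)}w_g
\]
over $v\in U$ would contradict Assumption~\ref{cuts}. Hence $U$ is empty, and $\delta\tau_e=0$ for all $e$. The states $x_e$ and $x_e'$ are comparable and have the same travel time, so they are equal.

\subsection{Convergence}

Suppose that the buffers of the inner roads stay bounded along a solution. For each inner road, the nonnegative function $w_e-f_{e,0}$ is then integrable on $[0,\infty)$. It is also Lipschitz in time, so it tends to zero. The forward limit set of the solution is thus a nonempty compact invariant subset of $Z$. By Lemma~\ref{diss}, it is a single equilibrium. This proves (a).

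For (b), consider a complete solution. Lemma~\ref{region}(ii) and induction along the network give $\lambda_v\le\overline\lambda_v$ at all times. By Lemma~\ref{region}(i), every inner road satisfies
\[
w_e\le\overline\lambda_{e^-}\le F_e^*\le s_{e,1}.
\]
Hence $\A\subseteq Z$, and $\A$ is a single point by Lemma~\ref{diss}. \qed

\end{document}
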